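# SMALLEST EFFICIENCY EQUIVALENT SUBSYSTEMS IN MULTIPLE OBJECTIVE LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any multiple objective linear program with a nonempty efficient set, we describe all subsystems of its $m$ inequalities that have the same efficient set. They are the transversals of a family of sets of size at most $\delta+1$, where $\delta$ measures degeneracy at efficient points. For rational data, a smallest such subsystem can be approximated within a factor $\delta+1$ and, using randomization, within $O(\sqrt{m\log m})$. The (expected) time is polynomial if the dimension is fixed or an NP oracle is available. In sufficiently large fixed dimension the first factor is optimal, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. In variable dimension the exponent $1/2$ is optimal unless the polynomial hierarchy collapses. For irredundant systems defining a full-dimensional polyhedron without lines, exact minimization is polynomial in dimension three and APX-hard in dimension four.

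*Mathematics Subject Classification.* 90C29, 68Q17.

*Key words and phrases.* Multiple objective linear programming, efficiency equivalence, degeneracy, outer approximation, hardness of approximation.

## 1. Introduction

Many constraints of a multiple objective linear program may have no influence on its efficient set. Kim [15] called a set of constraints an *E-index set* if it alone yields the same efficient set. For a feasible polyhedron without lines, she proved that the set $I_E$ of constraints active at efficient points has this property. She also proved that $I_E$ is the unique smallest E-index set if the system is irredundant and the polyhedron is full-dimensional and nondegenerate [15, Proposition 2.2]. We know of no later improvement of this result. Related work deals with constraints that are redundant for the feasible set [20], redundant criteria [12], [17], and equivalent polyhedra in outcome space [2].

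Under degeneracy, $I_E$ can be arbitrarily large even though three constraints suffice (Section 5). In this paper we treat the general case.

- In Section 2 we describe all E-index sets, assuming only that an efficient point exists. They are the transversals of a family of *critical sets*, each of size at most $\delta+1$. Kim's uniqueness theorem is contained in the case $\delta=0$. Up to added singletons, the size bound is the only restriction on this family of incomparable sets.
- In Section 3 we give two outer approximation algorithms whose output size is bounded in terms of the optimum. We also give an exact polynomial algorithm in $\mathbb R^3$, under Kim's assumptions except nondegeneracy.
- In Section 4 we show, under the complexity assumptions stated there, that the factor $\delta+1$, the exponent $1/2$ and the dimension three cannot be improved. This holds both for two criteria and for the identity criteria matrix.

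Several tools are borrowed. The first algorithm combines Clarkson's ray shooting [7] with the usual packing argument for vertex cover. The second is the reweighting method of Clarkson [6] and Brönnimann and Goodrich [4]. Evaluating a circuit by a linear program is an old idea [11], and our use of the moment curve is modelled on Chan and Grant [5]. Lemma 4.3 is a version of the disperser method of Umans [21] and Ta-Shma, Umans and Zuckerman [19]. A square-root threshold relative to an NP oracle was obtained for a DNF minimization problem by Dick and Umans [8].

## 2. Efficiency and critical sets

For vectors, $u>v$ means $u\ge v$ and $u\neq v$. Let $C$ be a $p\times n$ matrix. We say that $y$ *dominates* $x$ if $Cy>Cx$. The efficient set $Q_E$ of a polyhedron $Q$ consists of its points that are dominated by no point of $Q$. Put
$$\Lambda:=\{C^T\lambda:\lambda_j>0,\ j=1,\dots,p\}.$$
We use three classical facts (see [10]).

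- (F1) A point belongs to $Q_E$ if and only if it maximizes $\langle w,\cdot\rangle$ on $Q$ for some $w\in\Lambda$.
- (F2) If $Q_E\ne\emptyset$, every point of $Q\setminus Q_E$ is dominated by a point of $Q_E$.
- (F3) $Q_E$ is a connected union of faces of $Q$.

Consider the problem
$$\text{(VP)}\qquad \max Cx,\quad x\in X,$$
where $X\subseteq\mathbb R^n$ is defined by
$$\langle a^i,x\rangle\ge b_i,\qquad i\in M:=\{1,\dots,m\}.\tag{1}$$
We also write (1) as $Ax\ge b$, and we let $r\ge1$ be the rank of $A$. **Throughout, $X_E\neq\emptyset$.** The system (1) is called *standard* if it has no redundant inequality and $X$ has nonempty interior and contains no line.

For $I\subseteq M$, let $X_I$ be the polyhedron defined by the inequalities in $I$, and let $\operatorname{rk}I$ be the rank of their rows. We call $I$ an *E-index set* if $(X_I)_E=X_E$. The minimum size of such a set is denoted by $\tau$. Let $I(x)$ and $S(x)$ be the sets of indices that are active and violated at $x$, respectively, and put
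$$I_E:=\bigcup_{z\in X_E}I(z),\qquad \delta(z):=|I(z)|-\operatorname{rk}I(z),\qquad \delta:=\max_{z\in X_E}\delta(z).$$
If $X$ contains no line, $\delta=0$ means that the efficient vertices are nondegenerate.

**Definition 2.1.** An *obstruction* is a point $x\notin X$ that is dominated by no point of $X$. A *critical set* is an inclusion-minimal member of the family $\{S(x):x\text{ is an obstruction}\}$.

**Theorem 2.1.**

(i) *A set is an E-index set if and only if it meets every critical set. There is an E-index set contained in all the others if and only if all critical sets are singletons.*

(ii) *For every critical set $B$ there is $z\in X_E$ with $B\subseteq I(z)$ and $|B|\le\delta(z)+1$. In particular, $I_E$ is an E-index set.*

(iii) *Let $z\in X_E$ and $i\in I(z)$. If $a^i$ is not a linear combination of the other rows active at $z$, then $\{i\}$ is critical. Hence, if $\delta=0$, the E-index sets are exactly the supersets of $I_E$. In all cases $\tau\ge r$.*

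(iv) *Let $H$ be a nonempty finite family of pairwise incomparable nonempty sets, the largest of size $k$. There is a standard problem with $n=4k+12$ and $\delta=k-1$ whose critical sets are the members of $H$ and some singletons disjoint from them. The matrix $C$ can be chosen to have two rows or to be the identity.*

We first localize obstructions. Observe that if $z$ maximizes $w\in\Lambda$ on $X$, then
$$x\notin X,\quad \langle w,x\rangle\ge\langle w,z\rangle\quad\Longrightarrow\quad x\text{ is an obstruction}.\tag{2}$$

**Lemma 2.1.** (a) *For each obstruction $x$ there are $z\in X_E$ and an obstruction $x'$ with $S(x')=S(x)\cap I(z)$. For rational data, $z$ can be computed from $x$ in polynomial time.*

(b) *Let $z\in X_E$ and $B\subseteq I(z)$. If $\operatorname{rk}(I(z)\setminus B)<\operatorname{rk}I(z)$, then $B$ contains a critical set. This is the case whenever $|B|\ge\delta(z)+1$.*

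*Proof.* (a) The polyhedral cone $\{Cy-tCx:Ay\ge tb,\ t\ge0\}$ contains no vector $u>0$. Indeed, for $t>0$ the point $y/t\in X$ would dominate $x$. For $t=0$ we would have a recession direction $y$ with $Cy>0$, contradicting $X_E\ne\emptyset$.

Apply (F1) to the origin of this cone, with the identity as criteria matrix. Taking $t=1$, we obtain $w\in\Lambda$ such that $\langle w,y\rangle\le\langle w,x\rangle$ for all $y\in X$. By duality, such a vector $w=C^T\lambda$ is found from the linear system
$$\lambda\ge(1,\dots,1),\quad\mu\ge0,\quad A^T\mu=-C^T\lambda,\quad-\langle b,\mu\rangle\le\langle\lambda,Cx\rangle .$$

Let $y$ maximize $w$ on $X$, and let $z$ be the last point of $X$ on the segment from $y$ to $x$. Since $w$ is nondecreasing along this segment, $z$ is also a maximizer, so $z\in X_E$. For small $\varepsilon>0$, the point $x'=z+\varepsilon(x-z)$ is an obstruction by (2), and $S(x')=S(x)\cap I(z)$.

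(b) Let $z$ maximize $w\in\Lambda$. Choose $d$ orthogonal to the rows in $I(z)\setminus B$ and with $\langle a^j,d\rangle\ne0$ for some $j\in B$. After a change of sign, either $\langle w,d\rangle>0$, or $\langle w,d\rangle=0$ and $\langle a^j,d\rangle<0$. In both cases $z+\varepsilon d\notin X$ for $\varepsilon>0$. By (2) this point is an obstruction, and for small $\varepsilon$ it violates only inequalities in $B$.

Finally, if $|B|\ge\delta(z)+1$, then $|I(z)\setminus B|<\operatorname{rk}I(z)$. □

*Proof of Theorem 2.1.* (i) A set $I$ meets every critical set exactly when $X_I$ contains no obstruction. If $(X_I)_E=X_E$, then by (F2) each point of $X_I\setminus X$ is dominated by a point of $X$. So $X_I$ contains no obstruction.

Conversely, suppose that each point of $X_I\setminus X$ is dominated by a point of $X$. Then $(X_I)_E\subseteq X$. By transitivity, a point of $X$ is dominated in $X_I$ if and only if it is dominated in $X$. Thus $(X_I)_E=X_E$.

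It follows that $i$ lies in all E-index sets if and only if $\{i\}$ is critical. The set of these indices misses every critical set of size at least two. This proves the second assertion.

(ii) Lemma 2.1(a) and the minimality of $B$ give $B\subseteq I(z)$. Lemma 2.1(b) and minimality then give $|B|\le\delta(z)+1$.

(iii) The first assertion is Lemma 2.1(b) for $B=\{i\}$. If $\delta=0$, it applies to every $i\in I_E$. For the last assertion, take $z$ in an efficient minimal face, so that $\operatorname{rk}I(z)=r$. If $I$ is an E-index set, $I(z)\setminus I$ contains no critical set. Hence $\operatorname{rk}(I\cap I(z))=r$ by Lemma 2.1(b).

Part (iv) is the case $K=1$ of Lemma 4.2 below. □

## 3. Algorithms for constructing efficiency equivalent polyhedra

From now on the data are rational. The procedure $\mathrm{Test}(I)$ either confirms that $I$ is an E-index set or returns an obstruction in $X_I$.

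**Lemma 3.1.** *Recognizing E-index sets is in coNP. $\mathrm{Test}(I)$ can be performed in polynomial time if $n$ is fixed, and in polynomial time with an NP oracle in general.*

*Proof.* Compute a point $v\in X_E$ by linear programming, and check whether a point of $X_I$ dominates it. Such a point is an obstruction.

If there is none, then $(X_I)_E\ne\emptyset$. Every point of $(X_I)_E\setminus X$ is an obstruction. If this set is empty, $X_I$ contains no obstruction by (F2). By (F1), duality and Carathéodory's theorem, $(X_I)_E$ is the union of the sets
$$F_J=\{x\in X_I:\langle a^i,x\rangle=b_i,\ i\in J\}$$
over all $J\subseteq I$ such that $|J|\le n$ and $\operatorname{cone}\{-a^i:i\in J\}$ meets $\Lambda$. So it remains to look for such a $J$ with $F_J\not\subseteq X$. Each candidate is checked by linear programming, and there are at most $(m+1)^n$ candidates. □

**Algorithm A**

*Initialization.* Set $I:=\emptyset$.

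*Iteration.* Run $\mathrm{Test}(I)$.

**If** $I$ is an E-index set **Then** stop.

**Else** let $x$ be the returned obstruction and compute $z$ as in Lemma 2.1(a). Add to $I$ any $\delta(z)+1$ elements of $S(x)\cap I(z)$, or all of them if there are fewer. Repeat the iteration.

**Algorithm B**

Perform the following stage for $k=1,2,4,\dots$. Here $c$ is a sufficiently large absolute constant.

*Initialization.* Give every $i\in M$ the weight $\omega_i:=1$.

*Iteration.* Form $I$ by drawing $\lceil crk\ln 2k\rceil$ indices independently, with probabilities proportional to their weights. Run $\mathrm{Test}(I)$.

**If** $I$ is an E-index set **Then** stop.

**Else** let $x$ be the returned obstruction. If $\omega(S(x))\le\omega(M)/(2k)$, double the weights in $S(x)$. End the stage if it has made more than $6k\ln m$ doublings, and otherwise repeat the iteration.

**Theorem 3.1.**

(i) *Algorithm A makes at most $\tau+1$ tests and returns an E-index set of size at most $(\delta+1)\tau$.*

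(ii) *Algorithm B makes $O(\tau\log 2m)$ tests in expectation and returns an E-index set of size $O(r\tau\log2\tau)$. This size is within a factor $O(\sqrt{m\log 2m})$ of $\tau$.*

(iii) *For standard systems with $n\le3$, a smallest E-index set can be found in polynomial time.*

*Proof.* (i) By Lemma 2.1, each added set contains a critical set. It is disjoint from the current $I$, because $x\in X_I$. A smallest E-index set meets each of these pairwise disjoint sets, so there are at most $\tau$ of them.

(ii) The sets $S(x)$ are cut out by linear half-spaces from the vectors $(a^i,b_i)$, which span a space of dimension at most $r+1$. Their VC-dimension is therefore at most $r+1$. By the $\varepsilon$-net theorem [3], in VC-dimension $d$ a sample of suitable size $O((d/\varepsilon)\log(1/\varepsilon))$ meets all sets of measure greater than $\varepsilon$ with probability at least $1/2$. Since $S(x)$ misses the sample, each iteration either stops or doubles with probability at least $1/2$. Thus stage $k$ makes $O(k\log 2m)$ tests in expectation.

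Let $k\ge\tau$. Each doubling affects an element of a fixed smallest E-index set. After $N$ doublings we therefore have
$$2^{N/k}\le\omega(M)\le m\,e^{N/(2k)},$$
which gives $N\le6k\ln m$. Hence the algorithm stops in a stage with $k<2\tau$, and the first assertion follows.

The ratio $|I|/\tau$ is at most $m/\tau$. As $r\le\tau$, it is also $O(\tau\log2m)$. Multiplying these two bounds gives the second assertion.

(iii) For $n\le2$ we have $\delta=0$, and (i) applies. Let $n=3$ and identify indices with facets. We arrange the indices in a cyclic word in which the critical sets occur as intervals.

By (F3), the efficient vertices and bounded efficient edges form a connected graph. Take a spanning tree. In each facet $i$ that has an efficient vertex, choose a relative interior point and join it to the efficient vertices of that facet by segments labelled $i$. This gives a graph embedded in $\partial X$, which is homeomorphic to a sphere or a plane. Contract the tree, and read the labels around the resulting vertex.

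The cyclic word so obtained has no subsequence $i,j,i,j$ with $i\ne j$. Otherwise two simple closed curves would meet at just one point and cross there.

Let $B=S(x)$ be critical. By Theorem 2.1(ii), $B\subseteq I(v)$ for an efficient vertex $v$. Then
$$B=\{i\in I(v):\langle a^i,x-v\rangle<0\}.$$
The rows in $I(v)$ generate the extreme rays of a pointed three-dimensional cone. So the facets in $B$ are consecutive around $v$. By Theorem 2.1(iii), both facets at an efficient edge are critical singletons. Hence no tree edge separates two consecutive facets of $B$, and $B$ is the set of letters of an interval of the word.

Cut the word at one position, repeating that position at both ends, to get $i_0,\dots,i_N$. Call $s<t$ *linked* if $M\setminus\{i_{s+1},\dots,i_{t-1}\}$ is an E-index set. This is decidable by Lemma 3.1. A *chain* is an increasing sequence of positions in which consecutive terms are linked. Let $f(s,t)$ be the least number of distinct letters on a chain from $s$ to $t$.

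The letters of a chain from $0$ to $N$ meet all critical sets. Conversely, the positions carrying the letters of an E-index set form such a chain, provided that the cut is made at one of them. So $\tau$ is the minimum of $f(0,N)$ over all cuts.

We have $f(s,s)=1$. For $s<t$, we claim that $f(s,t)$ is the least of the following numbers:

1. $2$, if $i_s\ne i_t$ and $s,t$ are linked;
2. $f(s,u)$, if $i_s=i_t$, $s\le u<t$ and $u,t$ are linked;
3. $f(s,u)+f(u,t)-1$, for $s<u<t$.

Each number is clearly an upper bound. Now take an optimal chain. If $i_s=i_t$, use 2 with its penultimate term. If $i_s\ne i_t$ and the chain has two terms, use 1.

In the remaining case, let $u$ be the last term with letter $i_s$ if that letter is repeated in the chain, and let $u$ be the second term otherwise. Since the pattern $i,j,i,j$ does not occur, the chains from $s$ to $u$ and from $u$ to $t$ share only the letter $i_u$. So 3 applies. The recursion yields an optimal chain in polynomial time. □

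## 4. Sharpness of the results

**Theorem 4.1.** *The following statements hold for standard systems with $X_E\neq\emptyset$, both when $C$ is restricted to have two rows and when it is restricted to be the identity. Fix $0<\varepsilon<1/2$.*

(i) *For $n=4$, it is NP-hard to approximate $\tau$ within some constant factor greater than one.*

(ii) *Fix $\delta\ge1$ and $n=4\delta+16$. Under the Unique Games Conjecture, it is NP-hard to find an E-index set of size at most $(\delta+1-\varepsilon)\tau$. For $\delta\ge2$, the factor $\delta-\varepsilon$ is NP-hard unconditionally.*

(iii) *For variable $n$, deciding whether $\tau$ is at most a given integer is $\Sigma_2^p$-complete. Approximating $\tau$ within $\max\{m^{1/2-\varepsilon},n^{1-\varepsilon}\}$ is $\Sigma_2^p$-hard.*

By (iii), neither the exponent $1/2$ nor the exponent of $r$ in Theorem 3.1(ii) can be lowered by a randomized polynomial algorithm with an NP oracle, unless the polynomial hierarchy collapses. A proof of the Unique Games Conjecture is announced in the preprint [18]. We do not rely on it.

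All three parts use one construction. A *cascade* is a system in the variables $(\theta,y_1,\dots,y_d)$ of the form
$$\theta^-\le\theta\le\theta^+,\qquad y_k\ge\ell_i(\theta,y_1,\dots,y_{k-1})\quad(i\in G_k,\ k=1,\dots,d).$$
Here $\theta^-<\theta^+$, the functions $\ell_i$ are affine, and the *groups* $G_k$ are disjoint and nonempty. Define $y_k(\theta)=\max_{i\in G_k}\ell_i$ recursively. Let $G_k(\theta)$ be the set of indices attaining this maximum, and put $\gamma(\theta)=(\theta,y(\theta))$.

The polyhedron of a cascade has nonempty interior and contains no line. An inequality is irredundant if $\ell_i$ is the unique maximum in its group at some point satisfying the bounds and the earlier groups.

**Lemma 4.1.** *For each cascade one can compute in polynomial time a matrix $C$, either with two rows or square and invertible as desired, with the following properties. The efficient set is $\gamma([\theta^-,\theta^+])$. A set $I$ is an E-index set if and only if it contains both bounds on $\theta$ and meets $G_k(\theta)$ for all $k$ and all $\theta\in[\theta^-,\theta^+]$.*

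In the invertible case, the substitution $x'=Cx$ makes the criteria matrix the identity.

*Proof.* Let $L\ge1$ bound the absolute values of the linear coefficients of all $\ell_i$. Put $\eta=1/(9L)$ and $g=\sum_k\eta^ky_k$. Take as criteria either the first two or all of the $d+1$ independent forms
$$\theta-g,\qquad-\theta-g,\qquad-g-\eta^ky_k\quad(1\le k<d).$$

Let $(\theta,y)$ be feasible and put $\Delta_k=y_k-y_k(\theta)$. Then $\Delta_k\ge-L\sum_{j<k}|\Delta_j|$, and hence $\Delta_k\ge|\Delta_k|-2L\sum_{j<k}|\Delta_j|$. For any numbers $w_k\in[\eta^k,2\eta^k]$ it follows that
$$\sum_kw_k\Delta_k\ge\Big(1-\frac{4L\eta}{1-\eta}\Big)\sum_k\eta^k|\Delta_k|\ge\frac12\sum_k\eta^k|\Delta_k|.$$
Thus $\gamma(\theta)$ dominates every other feasible point with the same $\theta$.

By induction, $y_k(\theta)$ has Lipschitz constant at most $L(1+L)^{k-1}\le(2L)^k$. So $g(y(\theta))$ has Lipschitz constant at most $2/7$. Along $\gamma$ the first criterion therefore strictly increases, and the second strictly decreases. This proves the assertion about $X_E$. The same $C$ works for every cascade in these variables with coefficient bound $L$.

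If $I$ satisfies the stated condition, it defines a cascade with the same curve. It is therefore an E-index set.

If $I$ omits a bound, say $\theta\le\theta^+$, then $X_I$ contains $\gamma(\theta^++1)$. This point is efficient for the cascade on $[\theta^-,\theta^++1]$, so it is an obstruction.

If $I$ misses some $G_k(\theta)$, subtract $1$ from each $\ell_i$ with $i\in G_k(\theta)$. The curve $\gamma'$ of this relaxed cascade satisfies $\gamma'(\theta)\in X_I$ and $\gamma'(\theta)\ne\gamma(\theta)$. By the first part of the proof, $\gamma'(\theta)$ dominates $\gamma(\theta)$. So $I$ is not an E-index set. □

**Lemma 4.2.** *Let $B_1,\dots,B_h$ be pairwise incomparable nonempty subsets of $\{1,\dots,q\}$, the largest of size $k$, and let $K\ge1$. In time polynomial in $q,h,K$ one can construct a standard cascade with $n=4k+12$ and the following properties for the criteria of Lemma 4.1. We have $\delta=k-1$. The critical sets are the sets $B_e\times\{j\}$, for $e\le h$ and $j\le K$, and $O(K+kh)$ singletons disjoint from them.*

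*Proof.* A continuous piecewise affine function of one variable is a difference of two convex ones. The first breaks exactly where the slope increases, and the second exactly where it decreases. So two cascade variables, with one inequality per piece, evaluate such a function at any affine expression in the earlier variables. We apply this to the following functions.

- The function $\zeta(\theta)$, $0\le\theta\le K$, is the distance from $\theta$ to the nearest even integer.
- Three functions of $\theta$ are the coefficients of a polynomial $Q_\theta(T)$ of degree at most $2$.
- Another $2k+1$ functions of $\zeta\in[0,1]$ are the coefficients of a polynomial $P_\zeta(T)$ of degree at most $2k$.

The paths $Q_\theta$ and $P_\zeta$ consist of moves separated by rests. A move changes a single coefficient at constant speed.

The path $Q_\theta$ starts at $2(T-1)^2$. For $j=2,\dots,K$ it moves to $2(T-j)^2$ strictly inside $(j-1,j-\frac45)$, and otherwise it rests.

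To define $P_\zeta$, put
$$P^e(T)=1-2\prod_{i\in B_e}(T-i)^2 .$$
This polynomial equals $1$ on $B_e$ and is at most $-1$ at all other integers. The path starts at $P^1-R$, where $R$ is a constant chosen below, and it moves only for $\frac14<\zeta<\frac34$. For $e=1,\dots,h$ in turn, it rises from $P^e-R$ to $P^e$ and returns. We call this *excursion $e$*. If $e<h$, it then changes one coefficient at a time to reach $P^{e+1}-R$.

Choose $R>1$ so large that, outside the excursions, $P_{\zeta(\theta)}(i)<Q_\theta(j)$ for all $i\le q$ and $j\le K$. Polynomially many bits suffice. Add a last variable $t$ with the group
$$t\ge0,\qquad t\ge P(i)-Q(j)\quad(1\le i\le q,\ 1\le j\le K).$$
Here each coefficient of $P$ and $Q$ stands for the corresponding difference of two variables. The dimension is $1+2+6+2(2k+1)+1=4k+12$.

During excursion $e$ with $\theta\in[j-1,j]$, we have $P=P^e-\rho$ with $0\le\rho\le R$. If $\rho<1$, the maximizers in the last group are exactly $B_e\times\{j\}$. If $\rho=1$, the inequality $t\ge0$ joins them. At all other times $t\ge0$ is the only maximizer. Each of the $O(K+kh)$ inequalities in the other groups is the only maximizer of its group for some $\theta$. Lemma 4.1 now gives the stated critical sets.

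The critical singletons are irredundant. By increasing the variables that represent $P$ and $Q$, we can give these polynomials arbitrary coefficients. The choice $P=1-(T-i)^2$, $Q=(T-j)^2$ shows that inequality $(i,j)$ is irredundant as well.

It remains to compute $\delta$. Call $\theta$ *special* if it is an endpoint, if one of the represented functions breaks there, or if $\rho=1$. By construction, no two of these events coincide.

At a nonspecial value, $\gamma$ is locally straight and the active rows have rank $n-1$. At most $(n-1)+(k-1)$ inequalities are active, and equality occurs during an excursion with $|B_e|=k$.

At a special value, at most $n+(k-1)$ inequalities are active, and $\gamma$ ends or has a corner. The point cannot be interior to an edge of $X$, since that edge would be efficient. So the active rows have rank $n$. Hence $\delta=k-1$. □

For a family $H$ of sets, let $\tau(H)$ be the minimum size of a set meeting all its members. We read the output of a Boolean circuit with $q$ outputs as a subset of $\{1,\dots,q\}$.

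**Lemma 4.3.** *Fix $0<\alpha<1/2$. From a sentence $\exists u\,\forall v\,\varphi(u,v)$ one can compute in polynomial time integers $R,\kappa\ge1$ and a Boolean circuit with at most $R$ inputs, gates and outputs. The family $H$ of its outputs consists of nonempty sets and includes $\{1,\dots,q\}$. If the sentence is true, then $\tau(H)\le\kappa$. If it is false, then $\tau(H)\ge\frac12\kappa R^{1-2\alpha}$.*

*Proof.* By padding, assume that $u,v\in\{0,1\}^s$, that $\varphi$ has size at most $s$, and that $s$ is large. Let $K=s^\beta$, where $\beta$ is an integer constant chosen below. Let $U$ be the set of binary strings of length at most $s$. Then $K<|U|$.

We use the explicit expanders of Guruswami, Umans and Vadhan [14]. They give each string of $U$ a list of $D=O((\log|U|\log K)^{1+1/\alpha})$ *neighbours* in $\{1,\dots,q\}$, where $q\le D^2K^{1+\alpha}$. Any $K$ strings have together at least $DK/2$ distinct neighbours, and a neighbour is computable in time $s^{O(1)}$. All exponents $O(1)$ in this proof depend only on $\alpha$.

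A *certificate* consists of the following data:

- a list $W\subseteq U$ of fewer than $K$ strings;
- for each $u\in W$ of length $s$, a string $v$ with $\varphi(u,v)$ false;
- a chosen neighbour of each $u\in U\setminus W$ that is empty or extends a member of $W$ by one bit.

Given a certificate, the circuit outputs the set of chosen neighbours. This set is nonempty, as a shortest string outside $W$ shows. On every other input it outputs $\{1,\dots,q\}$. We use an encoding in which such inputs exist.

Using merge sort, a multitape Turing machine checks a certificate and writes the output vector in time $(K+q)s^{O(1)}$. A machine running in time $N$ is simulated by an efficiently constructible circuit of size $O(N\log N)$ [13]. So there is an integer $c$, depending only on $\alpha$, such that the size of our circuit is at most $R:=\lfloor K^{1+\alpha}s^c\rfloor$ and $(s+1)D\le\kappa:=s^c$.

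Suppose that $\varphi(u^*,v)$ holds for all $v$. Then no certificate has $u^*\in W$, and the shortest prefix of $u^*$ outside $W$ has a chosen neighbour. The neighbours of all prefixes of $u^*$ thus meet every output. So $\tau(H)\le\kappa$.

Suppose that the sentence is false, and let $Z\subseteq\{1,\dots,q\}$ with $|Z|<K/2$. The set $W$ of strings all of whose neighbours lie in $Z$ has fewer than $K$ elements. It extends to a certificate whose chosen neighbours avoid $Z$. So $\tau(H)\ge K/2$.

Finally, choose $\beta\ge2c/\alpha$. Then $\kappa R^{1-2\alpha}\le K^{1-\alpha}s^{2c}\le K$. □

*Proof of Theorem 4.1.* (i) Minimum vertex cover in cubic graphs is APX-hard [1]. Let $G$ be cubic with $\nu$ vertices, and obtain $G'$ by replacing each edge with a path of length three. The vertex cover numbers satisfy $\mathrm{vc}(G')=\mathrm{vc}(G)+3\nu/2$ and $\mathrm{vc}(G)\ge\nu/2$.

Assign to the edges of $G'$ distinct intervals $[s,s+1]\subseteq[1,N]$, with $s$ an integer and $N=O(\nu)$, as follows. The three edges at an original vertex receive a block of three consecutive intervals. Each middle edge receives a block of one interval. Successive blocks are at distance two.

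For a vertex $v$ of $G'$, the intervals of its edges have four endpoints in all. Let $P_v$ be the monic quartic with these roots. Consider the polynomials

- $(T-s)(T-s-1)$ and $T(T-s)(T-s-1)$, for $1\le s<N$;
- $(T-s)^2(T-s-1)^2$, for each unassigned interval $[s,s+1]$;
- $P_v$, for each vertex $v$ of $G'$.

All are nonnegative at $1,\dots,N$. In each of them replace $T^j$ by $x_j$ for $j\geq 1$, and require the result to be nonnegative. Together with $1\le x_1\le N$, this is a cascade in $\mathbb R^4$, grouped by degree.

For each interval $[s,s+1]$, every group has a polynomial vanishing at both endpoints. So $\gamma$ is the polygonal line through the points $(s,s^2,s^3,s^4)$. Inside an interval, one quadratic and one cubic are active. If the interval is unassigned, its own quartic is the only active one. If it is assigned to an edge $uv$, the active quartics are $P_u$ and $P_v$. At the endpoints the active sets only grow.

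By Lemma 4.1, the E-index sets consist of all inequalities other than the $P_v$, together with a vertex cover of $G'$. The inequality $P_v$ is irredundant, because it is the only active quartic at the barycentre of the four points given by its roots. Thus the system is standard, and $\tau$ exceeds $\mathrm{vc}(G)$ by a known number of size $O(\mathrm{vc}(G))$. This proves (i).

(ii) Put $k=\delta+1$. Minimum transversal in $k$-uniform hypergraphs is NP-hard to approximate within any constant below $k$ under the Unique Games Conjecture [16]. For $k\ge3$ it is NP-hard within any constant below $k-1$ unconditionally [9].

Given such a hypergraph $H$ with $h$ edges, apply Lemma 4.2 with $K=kh$. Then $\tau\le K(\tau(H)+c)$ for an absolute constant $c$. An E-index set of size at most $\rho\tau$ contains a transversal of each of the $K$ copies of $H$. The smallest of these has size at most $\rho(\tau(H)+c)$. Instances with $\tau(H)\le2\rho c/\varepsilon$ can be solved by enumeration. We thus obtain a $(\rho+\varepsilon/2)$-approximation for $H$, which proves (ii).

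(iii) Membership in $\Sigma_2^p$ follows from Lemma 3.1. For hardness, take $\alpha<\varepsilon/2$ and the circuit of Lemma 4.3. Write it with $O(R)$ NOT and binary OR gates, and let $N$ be its number of inputs. We simulate it by a cascade in which every maximum below is a new variable.

Starting from $\theta_0=\theta\in[0,1]$, define for $k=1,\dots,N$
$$\xi_k=\max(0,3\theta_{k-1}-1)-\max(0,3\theta_{k-1}-2),\qquad\theta_k=3\theta_{k-1}-2\xi_k,\qquad\sigma_k=2\xi_k-1 .$$
If $\theta=\sum_k2e_k3^{-k}$ with $e_k\in\{0,1\}$, then $\xi_k=e_k$. So every $\sigma\in\{-1,1\}^N$ occurs.

Feed $\sigma$ into the circuit, reading NOT as a change of sign and OR as a maximum. Let $o_1,\dots,o_q$ be the outputs. Put
$$\rho=-\max_k\big(-\max(\sigma_k,-\sigma_k)\big)=\min_k|\sigma_k|,\qquad z_i=\max(-o_i,-\rho).$$
Call the $O(R)$ inequalities introduced so far *auxiliary*. Add variables $t_1,\dots,t_R$, where $t_j$ has the group
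$$t_j\ge0,\qquad t_j\ge-z_i\quad(i=1,\dots,q).\tag{3}$$
Then $n=O(R)$ and $m=O(R^2)$.

If $\rho=0$, the inequality $t_j\ge0$ is a maximizer in (3). If $\rho>0$, every gate has absolute value at least $\rho$, and its sign is its truth value on the input $\operatorname{sign}\sigma$. So $-z_i=\rho$ for $i$ in the output set, and $-z_i\le-\rho$ otherwise. The maximizers in (3) then form a copy of the output set, and every member of $H$ occurs in this way. Lemma 4.1 gives
$$R\,\tau(H)\le\tau\le R\,\tau(H)+O(R).\tag{4}$$
The upper bound comes from keeping all auxiliary inequalities, all inequalities $t_j\ge0$, and a minimum transversal in each group (3).

To make the system standard, delete one at a time the inequalities that are redundant in the auxiliary system. The auxiliary polyhedron is unchanged, so both bounds in (4) persist. The inequalities (3) are irredundant. Indeed, choose $\theta$ with $\rho>0$ and output $\{1,\dots,q\}$. Increasing all the variables $z_{i'}$ except $z_i$ makes $-z_i$ the unique maximum. Increasing all of them sufficiently makes $0$ the unique maximum.

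By (4), true sentences give $\tau=O(\kappa R)$, and false sentences give $\tau\ge\frac12\kappa R^{2-2\alpha}$. The gap $\Omega(R^{1-2\alpha})$ exceeds both $m^{1/2-\varepsilon}$ and $n^{1-\varepsilon}$ for large $R$. □

## 5. An example

Let $C$ be the $3\times3$ identity matrix, let $q\ge2$, and let $X$ be defined by
$$x\le0,\qquad y\le0,\qquad z\le2jx+(q^2-j^2)y\quad(j=1,\dots,q).$$
Number these inequalities $1,\dots,q+2$. At $(x,y)=(-j,-1)$, the $j$-th upper bound on $z$ is the unique smallest one, so none of these bounds is redundant.

The first two inequalities and any one of the others define a subset of $-\mathbb R^3_+$ containing the origin. Hence $X_E=\{0\}$, and every set $\{1,2,j+2\}$ is an E-index set. The three unit vectors are obstructions. They show that the critical sets are
$$\{1\},\qquad\{2\},\qquad\{3,\dots,q+2\}.$$

The system is standard and $\delta=q-1$, so the last critical set attains the bound of Theorem 2.1(ii). The set $I_E$ retains all $q+2$ inequalities. In contrast, $\tau=3$, and the method of Theorem 3.1(iii) returns one of the $q$ smallest E-index sets.
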